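\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Correlated Shocks Can Destroy the Zero-Noise Limit\\ of Non-Potential Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupont, Petit and S\'eguret proved that a congestion game with a continuum of heterogeneous players, no ties, and costs monotone in finitely many aggregates has a unique pure Nash equilibrium, which is the zero-noise limit of its logit equilibria. Their cost shocks are independent across players. We study how far this independence can be relaxed. Each player's shocks remain exactly Gumbel, but may depend on a hidden common state with finitely many values. For three or more resources with non-constant $C^1$ costs, we prove a dichotomy. If all costs are functions of one common linear aggregate, all equilibria converge. For every other family of costs, and every positive bound on the strength of the correlation, there are a population and a three-state correlation under which \emph{no} equilibrium approaches the Nash equilibrium as the noise vanishes. We then measure congestion feedback by a gain and obtain two sharp thresholds. Convergence holds for gains below $1/2$. For affine costs it holds for gains below $4$, provided the correlation is constant on the classes of players used to measure the gain. Arbitrarily close above each threshold, there is a game in which no equilibrium converges. The failure also occurs in an electric vehicle charging model with three stations and a large value of time.
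\end{abstract}

\section{Introduction}

\subsection{General introduction}

Games with a continuum of players \cite{Schmeidler} are the standard model for the use of congested resources \cite{Wardrop}. When congestion depends only on the mass of users, the game has a convex potential \cite{BMW}. This makes equilibrium costs unique, and it also makes them insensitive to correlation. Neyman \cite{Neyman} showed that a smooth convex cost potential reduces correlated equilibria \cite{Aumann} to mixtures of Nash equilibria, and Ui \cite{Ui08} weakened his hypothesis. Koessler, Scarsini and Tomala \cite{KST} proved the nonatomic counterpart. Uniqueness results for routing with private information likewise rest on a potential \cite{WAO} or on diagonal strict concavity \cite{ACCF}.

Dupont, Petit and S\'eguret \cite{DPS} recently showed that uniqueness needs no potential. In their model each player picks one resource, whose cost is a monotone function of several aggregates of its users. An example is a queue, where waiting depends on two moments of the service times. They prove that the Pure Nash Equilibrium (PNE) is unique, and that it is the limit as $\sigma\to0$ of the equilibria obtained when players observe private Gumbel shocks of size $\sigma$. These shocks are independent across players, so that congestion is deterministic.

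Shocks caused by weather or by a shared navigation service are not independent. We therefore keep the law of each player's shocks and allow a hidden common factor. Since the shocks vanish, one might expect the same limit. We show that this can fail in the strongest sense: all equilibria may stay at a fixed distance from the unique PNE.

Correlated payoff shocks are classical in equilibrium selection \cite{CvD}, and Ui \cite{Ui06} studied them for quantal responses. Kajii and Morris \cite{KM} gave a three-player game whose unique Nash equilibrium is not robust to rare but large payoff perturbations. Oyama and Takahashi \cite{OT} showed that a generalized potential is necessary for that kind of robustness in generic binary-action supermodular games. Nonatomic correlated equilibria that are not mixtures of Nash equilibria are known for El Farol games, whose costs are not monotone \cite{DMRS,KST}.

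The work closest to ours is that of Miyashita and Ui \cite{MU} on linear best responses. They give a condition for uniqueness under all information structures, which is also necessary when interactions are symmetric. Their counterexamples start from a real eigenvalue at least $1$ of the interaction and choose the signals so that the equilibrium equations become singular. We also use singular equations. However, the linearized interaction in \cite{DPS} has no positive real eigenvalue (Remark~\ref{rem:eig}), so the singularity must be created by giving different players signals in different directions. We must also exclude all equilibria near the PNE for nonlinear costs.

\paragraph{Contributions.} All results are obtained under the no-tie and monotonicity hypotheses of \cite{DPS}, for a hidden state with finitely many values.
\begin{itemize}
\item \textbf{A dichotomy.} For at least three resources with non-constant $C^1$ costs, the zero-noise limit survives correlation for every population if and only if the costs depend on one common linear aggregate. Sufficiency is the known potential argument. Necessity is the new part, and three hidden states are enough for it.
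\item \textbf{Two sharp thresholds.} In terms of the gain of Definition~\ref{def:gain}, the critical value is exactly $1/2$ for monotone costs. It is exactly $4$ for affine costs and correlation that is constant on classes of players.
\item \textbf{A queueing example.} With three suitably sized stations and a large value of time, the charging model of \cite{DPS} admits a correlation under which no equilibrium converges.
\end{itemize}

\paragraph{Structure of the paper.} The remainder of this section sets up the model. Section~\ref{sec:main} states the results, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:ev} treats the charging model.

\subsection{The congestion game}

The set of resources is $I=\{1,\dots,N\}$. A \emph{population} consists of a bounded Euclidean domain $X$, a measure $\mu$ on $X$ with bounded density, bounded continuous individual costs $c_i:X\to\R_+$, and a bounded measurable map $\psi:X\to\R^m_+$. One can make $\mu$ a probability by rescaling $\psi$. If a fraction $a_i(x)$ of the players with characteristic $x$ chooses $i$, this choice costs them
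\[
c_i(x)+g_i\Big(\int_X\psi\,a_i\,d\mu\Big),
\]
where $g_i:\R^m_+\to\R_+$ is the congestion cost, denoted $\tilde h_i$ in \cite{DPS}. Given a partition $(A_i)$ of $X$ up to null sets, put
\[
u_i^0=\int_{A_i}\psi\,d\mu,\qquad T_i^0=g_i(u_i^0),\qquad
\Delta_i(x)=c_i(x)+T^0_i-\min_{j}\big(c_j(x)+T_j^0\big).
\]
The partition is a PNE if $A_i=\{\Delta_i=0\}$ up to null sets for every $i$. These symbols will always refer to the PNE.

\subsection{Equilibria with correlated shocks}

Let $\nu$ be the law on $\R^N$ of $N$ independent standard Gumbel variables.

\begin{definition}[Kernel]
A kernel consists of a finite probability space $\Omega$ with full support, whose expectation is written $\E$, and a measurable map $\ell:X\times\R^N\times\Omega\to\R_+$ such that, identically,
\[
\int\ell(x,\eps,\omega)\,d\nu(\eps)=1,\qquad \E[\ell(x,\eps,\cdot)]=1 .
\]
\end{definition}

In state $\omega$, the shocks of the players with characteristic $x$ are distributed according to $\ell(x,\cdot,\omega)\nu$. The second identity says that each player's shock vector has unconditional law $\nu$, and it implies that $\ell$ is bounded. A player observes only $(x,\eps)$. Her posterior expectation of a function $T$ on $\Omega$ is $\E[\ell T]$.

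\begin{definition}[Equilibrium]
Let $\sigma\ge0$, and let $f$ be a measurable map from $\R^N\times X$ to the probability vectors on $I$. Set
\[
a_i(x,\omega)=\int f_i\,\ell\,d\nu,\qquad u_i(\omega)=\int_X\psi\,a_i(\cdot,\omega)\,d\mu,\qquad T_i(\omega)=g_i(u_i(\omega)).
\]
Then $f$ is an $(\ell,\sigma)$-equilibrium if, almost everywhere, $f_i(\eps,x)>0$ only when $i$ minimizes $c_i(x)+\E[\ell T_i]-\sigma\eps_i$.
\end{definition}

For $\ell\equiv1$ this is the Stochastic Variational Nash Equilibrium of \cite{DPS}. For $\sigma=0$ the shocks are pure signals and $f$ is a correlated equilibrium.

Write $\delta_i=T_i-T_i^0$ and $\|\delta\|=\max_{i,\omega}|\delta_i(\omega)|$. Let $d^-_\ell(\sigma)$ and $d^+_\ell(\sigma)$ be the infimum and the supremum of $\|\delta\|$ over all $(\ell,\sigma)$-equilibria.

\begin{definition}[Robustness and fragility]
The PNE is robust if $\lim_{\sigma\downarrow0}d^+_\ell(\sigma)=0$ for every kernel $\ell$. It is fragile under $\ell$ if $\liminf_{\sigma\downarrow0}d^-_\ell(\sigma)>0$.
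\end{definition}

The kernel does not vary with $\sigma$. Lemma~\ref{lem:basic} shows that equilibria always exist, and that convergence of the costs is equivalent to convergence of the allocations.

\subsection{Notations}

We write $t_\pm=\max(\pm t,0)$, and inequalities between vectors are coordinate-wise. Under $\nu$, the difference $\xi_{ij}=\eps_i-\eps_j$ is logistic. It is symmetric, its variance is $\pi^2/3$, its positive part has mean $\ln2$, and it exceeds $\ln2$ with probability $1/3$. Let $\chi(t)=2$ for $t>\ln2$ and $\chi(t)=-1$ otherwise. For $\xi=\xi_{ij}$,
\begin{equation}\label{eq:chi}
\int\chi(\xi)\,d\nu=0,\quad \int\chi(\xi)^2d\nu=2,\quad \int\chi(\xi)|\chi(\xi)|\,d\nu=\frac23,\quad \zeta:=\int\xi\chi(\xi)\,d\nu>0 .
\end{equation}

\section{Standing assumptions and main results}\label{sec:main}

The following assumption is in force throughout, including in the counterexamples.

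\begin{assumption}\label{ass}
Each $g_i$ is continuous and coordinate-wise non-decreasing. For $i\ne j$, every level set of $c_i-c_j$ is $\mu$-null.
\end{assumption}

The results of \cite[Theorems~2.1 and~2.2, Lemma~3.6]{DPS} then apply. The PNE exists and is unique, and for $\ell\equiv1$ the equilibria converge to it as $\sigma\to0$.

We call the costs \emph{single-aggregate} if there are $w\in\R^m_+$ and continuous non-decreasing functions $\varphi_i$ such that $g_i(u)=\varphi_i(w\cdot u)$ for all $i$ and $u$.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $N\ge3$, and let each $g_i$ be non-constant and $C^1$ on $(0,\infty)^m$.
\begin{enumerate}
\item If the costs are single-aggregate, the PNE is robust for every population.
\item Otherwise, for every $\epsilon_0>0$, there are a population and a three-state kernel with $|\ell-1|\le\epsilon_0$ under which the PNE is fragile. This game also has an $(\ell,0)$-equilibrium with $T\ne T^0$.
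\end{enumerate}
\end{theorem}

Three resources are needed, since with two resources and affine costs the PNE is always robust (Remark~\ref{rem:two}).

For costs that are not single-aggregate, a convergence theorem must thus restrict the population. We do this by limiting the congestion that nearly indifferent players can cause.

\begin{definition}[Gain]\label{def:gain}
Let $(X_k)$ be a finite measurable partition of $X$ into classes. The game has gain at most $\gamma$ on these classes if there are vectors $\theta^k_{ij}=\theta^k_{ji}\in\R_+^m$, $i\ne j$, such that for all $t>0$ and $u\in\R^m_+$,
\[
\int_{X_k\cap A_j\cap\{\Delta_i\le t\}}\psi\,d\mu\le t\,\theta^k_{ij},
\qquad g_i(u+t\theta_i)-g_i(u)\le\gamma t,
\qquad\text{where }\theta_i=\sum_k\sum_{j\neq i}\theta^k_{ij}.
\]
A kernel is class-wise if it depends on $x$ only through the class of $x$.
\end{definition}

When no classes are mentioned, the partition is $\{X\}$. Summing over $k$ shows that a bound on the gain for any partition is also a bound for $\{X\}$.

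\begin{theorem}[Monotone costs: threshold $1/2$]\label{thm:half}\leavevmode
\begin{enumerate}
\item If the gain is at most $\gamma<1/2$, the PNE is robust.
\item For every $n\ge7$, there are a game with two resources, $n^2$ aggregates and gain at most $\frac{n}{2(n-2)}$ on $n^2$ classes, and a class-wise kernel, such that $\liminf_{\sigma\downarrow0}d_\ell^-(\sigma)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Affine costs: threshold $4$]\label{thm:four}\leavevmode
\begin{enumerate}
\item Suppose that the $g_i$ are affine and that the gain is at most $\gamma<4$ on given classes. For every class-wise kernel and every $\sigma\ge0$, all $(\ell,\sigma)$-equilibria satisfy
\[
\max_i\big(\E[\delta_i^2]\big)^{1/2}\le\frac{\pi}{\sqrt3}\,\frac{\sqrt\gamma}{2-\sqrt\gamma}\,\sigma .
\]
\item For every $\gamma>4$, there are a game with six resources, two aggregates, linear costs and gain at most $\gamma$ on twelve classes, and a class-wise three-state kernel, such that $T_i^0=4$ for all $i$ and $\liminf_{\sigma\downarrow0}d_\ell^-(\sigma)\ge1/2$.
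\end{enumerate}
\end{theorem}

Independent shocks have no threshold. For $\ell\equiv1$, one has $\|\delta\|\le\gamma\sigma\ln2$ for every bound $\gamma$ on the gain (Remark~\ref{rem:indep}).

\section{Mathematical analysis}\label{sec:analysis}

Section~\ref{sec:first} collects basic facts and Section~\ref{sec:pos} proves the convergence statements. Section~\ref{sec:ex} gives the two extremal examples. Section~\ref{sec:crit} establishes a general criterion for fragility, which Section~\ref{sec:dich} applies to complete the dichotomy.

\subsection{First properties of the equilibria}\label{sec:first}

At equilibrium each player minimizes $\Delta_i(x)+\E[\ell\delta_i]-\sigma\eps_i$. Hence, almost everywhere, a player of $A_j$ uses a resource $i\neq j$ only if
\begin{equation}\label{eq:switch}
0<\Delta_i(x)\le\E[\ell(\delta_j-\delta_i)]+\sigma\xi_{ij}.
\end{equation}

\begin{lemma}\label{lem:basic}
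Fix a kernel $\ell$.
\begin{enumerate}
\item An $(\ell,\sigma)$-equilibrium exists for every $\sigma\ge0$.
\item Along any sequence of equilibria with $\sigma\to0$, one has $\|\delta\|\to0$ if and only if $a_i(\cdot,\omega)\to\ind_{A_i}$ in $L^1(\mu)$ for all $i$ and $\omega$.
\item The PNE is an $(\ell,0)$-equilibrium. If it is fragile under $\ell$, there is another one, with $T\ne T^0$.
\end{enumerate}
\end{lemma}

The proof is standard and is given in Appendix~\ref{app}.

\subsection{Sufficient conditions for convergence}\label{sec:pos}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(1)]
This is the monotonicity argument behind \cite{Neyman,Ui08,KST}, with the weights of \cite[Remark~3.5]{DPS}. By \eqref{eq:switch},
\begin{equation}\label{eq:mono}
\sum_i(f_i-\ind_{A_i})\,\E[\ell\delta_i]\le2\sigma|\eps|_\infty .
\end{equation}
Multiplying by $w\cdot\psi(x)\ge0$ and integrating gives $\E\sum_i\delta_i\,w\cdot(u_i-u_i^0)\le C\sigma$. Every term is non-negative because $\varphi_i$ is non-decreasing, so every term tends to zero in every state. By continuity of $\varphi_i$, a positive lower bound on $|\delta_i|$ would give one on $|w\cdot(u_i-u_i^0)|$. Hence $\|\delta\|\to0$.
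\end{proof}

\begin{remark}\label{rem:two}
Let $N=2$, with affine costs of slopes $w_1,w_2$. Multiplying \eqref{eq:mono} by $(w_1+w_2)\cdot\psi$ and integrating gives $\E[(\delta_1-\delta_2)^2]\le C\sigma$. The allocations then converge by \eqref{eq:switch}, so the PNE is robust.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:half}(1)]
Put $t=2\|\delta\|+\sqrt\sigma$. Since $\ell$ is bounded, the shocks with $2\sigma|\eps|_\infty>\sqrt\sigma$ have probability $o(1)$ in each state, uniformly in $x$. For the other shocks, a player of $A_j$ uses $i$ only if $\Delta_i\le t$. Counting the players who enter and leave $i$ yields
\[
-t\theta_i-o(1)\le u_i(\omega)-u_i^0\le t\theta_i+o(1).
\]
The function $g_i$ is monotone and uniformly continuous on bounded sets, so $|\delta_i(\omega)|\le\gamma t+o(1)$. Thus $(1-2\gamma)\|\delta\|\le o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}(1)]
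Let $w_i\ge0$ be the slope of $g_i$, and put $\gamma^k_{ij}=w_i\cdot\theta^k_{ij}$. Then $\sum_k\sum_{j\ne i}\gamma_{ij}^k\le\gamma$. Let $\ell_k$ be the kernel on $X_k$, and define
\[
Z_i^k(\eps)=\E[\ell_k\delta_i],\qquad q_i^k(\eps)=\int_{X_k}(w_i\cdot\psi)(f_i-\ind_{A_i})\,d\mu .
\]
We have $\delta_i=\sum_k\int q^k_i\ell_k\,d\nu$, and therefore $\E[\delta_i^2]=\sum_k\int q_i^kZ_i^k\,d\nu$. With $Y^k_{ij}=Z^k_j+\sigma\xi_{ij}-Z^k_i$, inequality \eqref{eq:switch} gives
\[
-\sum_{j\ne i}\gamma^k_{ij}(Y^k_{ij})_-\le q_i^k\le\sum_{j\ne i}\gamma^k_{ij}(Y^k_{ij})_+ .
\]
Whatever the sign of $Z_i^k$, the inequality $z(y-z)\le y^2/4$ now shows that
\[
q_i^kZ_i^k\le\sum_{j\ne i}\gamma_{ij}^k\,(Z_i^kY_{ij}^k)_+\le\frac14\sum_{j\ne i}\gamma^k_{ij}\,(Z_j^k+\sigma\xi_{ij})^2 .
\]
Let $S=\max_i(\E[\delta_i^2])^{1/2}$. Jensen's inequality gives $\int(Z_j^k)^2d\nu\le S^2$. After integration, Minkowski's inequality yields $S\le\frac{\sqrt\gamma}2(S+\pi\sigma/\sqrt3)$, which is the claim.
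\end{proof}

\begin{remark}\label{rem:indep}
For $\ell\equiv1$ and general costs, the comparison argument of \cite[Lemma~3.7]{DPS} gives a rate. If $i$ maximizes $\delta_i$, a player of $A_j$ moves to $i$ only if $\Delta_i\le\sigma\xi_{ij}$. Thus $u_i\le u_i^0+(\sigma\ln2)\theta_i$ and $\delta_i\le\gamma\sigma\ln2$. The minimum is treated symmetrically.
\end{remark}

\subsection{Two extremal examples}\label{sec:ex}

\subsubsection{Block populations}

Fix $\beta\in(0,1]$ and $R\ge1$. An \emph{$(i,j)$-block} is a copy of $[-1,1]$, with Lebesgue measure and a constant value of $\psi$. We assign its points $y<0$ to $i$ and its points $y>0$ to $j$. A \emph{captive block} is assigned entirely to one resource $j$.

Given finitely many blocks, let $T^0$ be the costs produced by this assignment, and let $C=1+\max_lT_l^0$. On an $(i,j)$-block define
\[
c_l(y)=C-T_l^0+\begin{cases}\beta y,&l=i,\\ 0,&l=j,\\ R+(l+1)(y+1),&\text{otherwise.}\end{cases}
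\]
For a captive block, omit the first case. Place the blocks as disjoint closed subintervals of an open interval $X$, let $\mu$ vanish elsewhere, and extend the $c_l$ to bounded non-negative continuous functions.

On each block the $c_l$ have distinct slopes, so there are no ties. The assignment is the PNE by construction, and $\Delta_l\ge R$ on a block for $l\notin\{i,j\}$.

\begin{lemma}\label{lem:block}
Let $\beta=1$. Suppose that $\ell=1+\phi(\omega)h(\eps)$ on an $(i,j)$-block, with $h$ bounded and $\E[\phi]=\int h\,d\nu=0$. Consider a sequence of equilibria with $\sigma\downarrow0$ and $\|\delta\|\le r<1/2$, and put $D=\delta_j-\delta_i$. Up to $o(\sigma)$, the block sends mass $1+S$ to $i$ and mass $1-S$ to $j$, where
\[
S(\omega)=\E[D]+\phi(\omega)\Big(\E[\phi D]\int h^2d\nu+\sigma\int h\,\xi_{ij}\,d\nu\Big).
\]
\end{lemma}

\begin{proof}
Suppose that $2r+2\sigma|\eps|_\infty<1$. By \eqref{eq:switch}, only $i$ and $j$ are used. The players choosing $i$ are those with $y<\E[D]+h\,\E[\phi D]+\sigma\xi_{ij}$, and this threshold lies in $(-1,1)$. Its integral against $(1+\phi h)\,d\nu$ is $S$. The remaining shocks contribute $o(\sigma)$, because $\nu$ has exponential tails.
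\end{proof}

\subsubsection{A hexagon}

\begin{proof}[Proof of Theorem~\ref{thm:four}(2)]
Take six resources, indexed modulo $6$, and $\beta=1$. Let $g_i(u)=w_i\cdot u$, with $w_i=(1,0)$ for odd $i$ and $w_i=(0,1)$ for even $i$. For each $i$ and each $j=i\pm1$, take an $(i,j)$-block with $\psi=2w_i$. Its players congest $i$ but not $j$, and $T_i^0=4$.

The classes are the twelve blocks, one of which also receives the null remainder of $X$. On the $(i,j)$-block, Definition~\ref{def:gain} holds with the vector $\psi$ for the pair $\{i,j\}$ and $\psi/R$ for all other pairs. The gain is thus at most $4+O(1/R)$, which is below $\gamma$ for large $R$.

Let $\Omega=\mathbb Z/3\mathbb Z$ be uniform, and set $\tau_j(\omega)=(-1)^j(3\cdot\ind_{\{\omega\equiv j\}}-1)$. Direct computation gives
\begin{equation}\label{eq:hex}
\E[\tau_i]=0,\qquad\E[\tau_i\tau_{i\pm1}]=1,\qquad\tau_{i-1}+\tau_{i+1}=\tau_i .
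\end{equation}
On the $(i,j)$-block take $\ell=1+\phi h$, with $\phi=\tau_j/2$ and $h=(-1)^j\chi((-1)^j\xi_{ij})$. Then $\ell\in\{0,3/2,3\}$, so this is a kernel. A player of the block learns whether $\omega\equiv j$.

Suppose that $\liminf_{\sigma\downarrow0} d^-_\ell(\sigma)<1/2$. Along a suitable sequence of equilibria, Lemma~\ref{lem:block} and \eqref{eq:chi} give
\[
\delta_i=\sum_{j=i\pm1}\Big(2\,\E[\delta_j-\delta_i]+\tau_j\big(\E[\tau_j(\delta_j-\delta_i)]+\zeta\sigma\big)\Big)+o(\sigma).
\]
Multiply by $\tau_i$ and take expectations. With $z_i=\E[\tau_i\delta_i]$, the identities \eqref{eq:hex} yield
\[
2z_i-z_{i-1}-z_{i+1}=2\zeta\sigma+o(\sigma).
\]
Summing over $i$ gives $0=12\zeta\sigma+o(\sigma)$, a contradiction.
\end{proof}

\subsubsection{Rows and columns}

The second example borrows the row-and-column pattern of grid quorum systems \cite{NW}. In every state, a small misinformed group determines the congestion.

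\begin{proof}[Proof of Theorem~\ref{thm:half}(2)]
Let $\gamma=\frac n{2(n-2)}$ and $\beta=1$. Index the aggregates by $(a,b)\in\{1,\dots,n\}^2$, and set
\[
g_1(u)=\gamma\max_a\min_bu_{ab},\qquad g_2(u)=\gamma\min_a\max_bu_{ab}.
\]
For each $(a,b)$, take a $(1,2)$-block whose $\psi$ is the corresponding basis vector. With the blocks as classes, Definition~\ref{def:gain} holds with $\theta_1=\theta_2=(1,\dots,1)$, so the gain is at most $\gamma$.

The states are the $n$ rows and the $n$ columns, all equally likely. Let $\phi_{ab}(\omega)=1$ if $\omega$ is row $a$ or a column other than $b$, and $\phi_{ab}(\omega)=-1$ otherwise. Then $\E[\phi_{ab}]=0$. On block $(a,b)$ take $\ell=1+\phi_{ab}\operatorname{sgn}\xi_{12}$.

Suppose that $\liminf_{\sigma\downarrow0} d_\ell^-(\sigma)<1/2$, and take a sequence as in Lemma~\ref{lem:block}. If block $(a,b)$ sends mass $1+S_{ab}$ to resource $1$, then
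\[
D:=\delta_2-\delta_1=-2\gamma\max_a\min_bS_{ab},\qquad
S_{ab}=\E[D]+\phi_{ab}\big(\E[\phi_{ab}D]+2\sigma\ln2\big)+o(\sigma).
\]
Let $D_a$ and $D'_b$ be the values of $D$ at row $a$ and column $b$, with averages $\bar D$ and $\bar D'$. Put
\[
s=\Big(\frac12-\frac1n\Big)(\bar D'-\bar D)+2\sigma\ln2,\qquad
q=\max_a|D_a-\bar D|+\max_b|D'_b-\bar D'| .
\]
Since $\E[\phi_{ab}D]=\frac12(\bar D'-\bar D)+\frac1n(D_a-D'_b)$, we have $|S_{ab}-\E[D]-\phi_{ab}s|\le q/n+o(\sigma)$.

The quantity $\max_a\min_b\phi_{ab}s$ equals $|s|$ at a row state and $-|s|$ at a column state. Hence, with errors of at most $2\gamma q/n+o(\sigma)$,
\[
D_a=-2\gamma(\E[D]+|s|),\qquad D'_b=-2\gamma(\E[D]-|s|).
\]
It follows that $q\le8\gamma q/n+o(\sigma)$. As $8\gamma/n=4/(n-2)<1$, we get $q=o(\sigma)$, and then $\bar D'-\bar D=4\gamma|s|+o(\sigma)$. The definitions of $s$ and $\gamma$ now give $s=|s|+2\sigma\ln2+o(\sigma)$, which is impossible.
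\end{proof}

\subsection{A criterion for fragility}\label{sec:crit}

In the hexagon, the linear equilibrium equations are singular and the shocks push outside their range. For nonlinear costs, higher-order terms could restore a nearby solution. We prevent this by informing players slightly better on one side of an indifference boundary than on the other. This adds a first-order term of fixed sign.

\begin{definition}
The PNE is regular if each $g_i$ is differentiable at $u_i^0\in(0,\infty)^m$, with gradient denoted $w_i$, and if there is $C$ such that $\mu(A_j\cap\{\Delta_i\le t\})\le Ct$ for all $i\ne j$ and $t>0$.

An $(i,j)$-front is a measurable set $G\subset A_i\cup A_j$ on which the $\Delta_l$, $l\notin\{i,j\}$, are bounded below by a positive constant, and for which
\[
V(z)=\int_{G\cap\{\Delta_i-\Delta_j<z\}}\psi\,d\mu
\]
is differentiable at $0$. Its impact vector is $v=V'(0)\in\R^m_+$.
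\end{definition}

Consider disjoint fronts $G_1,\dots,G_n$, where $G_t$ is an $(i_t,j_t)$-front with function $V_t$ and impact vector $v_t$. Define
\[
b_{tl}=\ind_{\{l=i_t\}}-\ind_{\{l=j_t\}},\qquad M_{tr}=\sum_{l\in I}b_{tl}\,b_{rl}\;w_l\cdot v_r .
\]
The entry $M_{tr}$ is the effect on $T_{i_t}-T_{j_t}$ of a unit shift of the boundary in $G_r$.

\begin{proposition}\label{prop:crit}
Let the PNE be regular. Suppose that there are nonzero vectors $p_1,\dots,p_n\in\R^2$ and $\Lambda\ge9$ such that
\begin{equation}\label{eq:crit}
\Big\langle p_t,\sum_rM_{tr}p_r\Big\rangle\le-\Lambda|p_t|^2\qquad\text{for all }t.
\end{equation}
Then the PNE is fragile under a three-state kernel with $|\ell-1|\le3/\sqrt\Lambda$.
\end{proposition}

\begin{proof}
\emph{Step 1. A singular matrix.} Let $\Omega$ have three equally likely states. Identify $\R^2$ isometrically with the centred functions on $\Omega$, with inner product $\E[\phi\phi']$. Such functions satisfy $\max_\omega\phi(\omega)^2\le2\,\E[\phi^2]$.

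Write the left side of \eqref{eq:crit} as $-\Lambda_t|p_t|^2$, and set $s_t^*=\sqrt{2\Lambda_t}\,|p_t|$ and $\phi_t=p_t/s_t^*$. Then $|\phi_t(\omega)|\le\Lambda^{-1/2}$. The matrix
\[
Q_{tr}=\ind_{\{t=r\}}+2M_{tr}\,\E[\phi_t\phi_r]
\]
satisfies $(Qs^*)_t=s_t^*-2\Lambda_t|p_t|^2/s_t^*=0$, so it is singular.

Choose a minimal singular principal submatrix, discard the other fronts, and renumber. Now $Q$ is singular, while the submatrix obtained by deleting index $1$ is invertible. A nonzero left null vector of $Q$ therefore has nonzero first coordinate. Fix $y$ with $y^\top Q=0$ and $y_1=1$.

\smallskip
\emph{Step 2. The kernel.} Write $\xi_t=\xi_{i_tj_t}$ and $\chi_1=\chi(\xi_1)$. For $t\ge2$, let $\chi_t=2$ if $|\xi_t|<\ln2$ and $\chi_t=-1$ otherwise. Every $\chi_t$ has mean $0$ and second moment $2$, and $\int\chi_t\xi_t\,d\nu=0$ for $t\ge2$.

Let $\eta\in(0,1/2]$, to be fixed in Step~5. Put $\eta_1=\eta$ and $\eta_t=0$ for $t\ge2$, and define
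\[
\ell=\begin{cases}
1+(1+\eta_t)\phi_t(\omega)\chi_t(\eps),&x\in G_t\cap A_{j_t},\\
1+(1-\eta_t)\phi_t(\omega)\chi_t(\eps),&x\in G_t\cap A_{i_t},\\
1,&\text{elsewhere.}
\end{cases}
\]
This is a kernel, with $|\ell-1|\le3/\sqrt\Lambda\le1$.

Suppose that the PNE is not fragile under $\ell$. Then there is a sequence of equilibria with $\sigma>0$ and $\rho:=\sigma+\|\delta\|\to0$. Below, the constants in $O(\cdot)$ depend neither on $\eta$ nor on the sequence, and $o(\cdot)$ refers to the sequence with $\eta$ fixed.

\smallskip
\emph{Step 3. Linearization.} The right side of \eqref{eq:switch} is at most $2\rho(1+|\eps|_\infty)$. By regularity $u_l-u_l^0=O(\rho)$, and hence $\delta_l=w_l\cdot(u_l-u_l^0)+o(\rho)$. Put
\[
D_t=\delta_{j_t}-\delta_{i_t},\qquad z_t=\E[\phi_tD_t],\qquad
Y_t^\pm=\E[D_t]+\sigma\xi_t+(1\pm\eta_t)\chi_tz_t .
\]
Outside a set of shocks of probability $O(\rho^2)$, the players of $G_t$ use only $i_t$ and $j_t$. Those with $0<\Delta_{i_t}-\Delta_{j_t}<Y_t^+$ move to $i_t$. Those with $Y_t^-<\Delta_{i_t}-\Delta_{j_t}<0$ move to $j_t$.

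Since $V_t$ is bounded and differentiable at $0$, the quantity $V_t(z)-V_t(0)-zv_t$ is $O(|z|)$ on $\R$ and $o(|z|)$ at $0$. By dominated convergence, the net aggregate moved from $j_t$ to $i_t$ in state $\omega$ is $(\bar s_t+s_t\phi_t(\omega))v_t+o(\rho)$, where
\[
\bar s_t=\int\big[(Y_t^+)_+-(Y_t^-)_-\big]d\nu,\qquad
s_t=\int\chi_t\big[(1+\eta_t)(Y_t^+)_+-(1-\eta_t)(Y_t^-)_-\big]d\nu .
\]
Outside the fronts $\ell=1$, so the contribution $U_l$ of the remaining players to $u_l-u_l^0$ does not depend on the state. Therefore
\begin{equation}\label{eq:lin}
\delta_l=w_l\cdot U_l+\sum_tb_{tl}\,(w_l\cdot v_t)(\bar s_t+s_t\phi_t)+o(\rho).
\end{equation}

\emph{Step 4. The mean is small.} We have $\bar s_t=\E[D_t]+O(\eta\rho)$. Let $l$ maximize $\E[\delta_l]$. Then $b_{tl}\,\E[D_t]\le0$ for every $t$. By \eqref{eq:switch}, a player of $A_j$ outside the fronts moves to $l$ only if $\Delta_l\le\sigma\xi_{lj}$. Since $w_l\ge0$, regularity gives $w_l\cdot U_l\le O(\sigma)$.

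Taking expectations in \eqref{eq:lin} bounds $\E[\delta_l]$ from above. The symmetric argument applies to a minimizing index, so
\begin{equation}\label{eq:mean}
\max_l|\E[\delta_l]|\le O(\sigma+\eta\rho)+o(\rho).
\end{equation}

\emph{Step 5. The fluctuations.} For $t\ge2$ we have exactly $s_t=2z_t$. For $t=1$ we use, for real $a$ and $b$,
\[
(1+\eta)\big(b+(1+\eta)a\big)_+-(1-\eta)\big(b+(1-\eta)a\big)_-=a+b+2\eta|a|+O(\eta|b|+\eta^2|a|).
\]
If $|b|<|a|/2$, both arguments have the sign of $a$, and this follows by expansion. If $|b|\ge|a|/2$, both sides equal $a+b+O(\eta|b|)$.

Take $a=\chi_1z_1$ and $b=\E[D_1]+\sigma\xi_1$. By \eqref{eq:chi} and \eqref{eq:mean}, $s_1=2z_1+F$ with
\begin{equation}\label{eq:F}
F=\zeta\sigma+\tfrac43\eta|z_1|+O(\eta\sigma+\eta^2\rho)+o(\rho).
\end{equation}
On the other hand, $D_t=-\sum_lb_{tl}\delta_l$ and $\phi_t$ is centred, so \eqref{eq:lin} gives
\[
z_t=-\sum_rM_{tr}\,\E[\phi_t\phi_r]\,s_r+o(\rho).
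\]
Thus $Qs=(F,0,\dots,0)^\top+o(\rho)$. Multiplying by $y^\top$ shows that $F=o(\rho)$.

The rows $t\ge2$ of this system express $s_2,\dots,s_n$ linearly in terms of $s_1=2z_1+o(\rho)$, up to $o(\rho)$. Hence $\delta_l-\E[\delta_l]=O(|z_1|)+o(\rho)$ by \eqref{eq:lin}. Combining this with \eqref{eq:mean} and \eqref{eq:F}, we find a constant $C$, independent of $\eta$ and of the sequence, such that
\[
\rho\le C(\sigma+|z_1|+\eta\rho)+o(\rho),\qquad
\zeta\sigma+\eta|z_1|\le C(\eta\sigma+\eta^2\rho)+o(\rho).
\]
Fix $\eta$ with $(C+1)\eta\le\zeta$ and $C(C+1)\eta<1$. The second inequality gives $\sigma+|z_1|\le C\eta\rho+o(\rho)$. The first then gives $\rho\le C(C+1)\eta\rho+o(\rho)$, which contradicts $\rho>0$.
\end{proof}

\begin{remark}\label{rem:eig}
The interaction matrix $-M$ has no positive real eigenvalue. Suppose that $-Mz=\lambda z$ with $\lambda>0$, and put $\tau_l=\sum_rb_{rl}(w_l\cdot v_r)z_r$. Then $\lambda z_t=\tau_{j_t}-\tau_{i_t}$. As in Step~4, the largest $\tau_l$ is non-positive and the smallest is non-negative, so $z=0$.
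\end{remark}

\subsection{Three resources suffice}\label{sec:dich}

\begin{lemma}\label{lem:hub}
Consider a regular PNE and four disjoint fronts: for each $a\in\{1,2\}$, two $(3,a)$-fronts with impact vectors $v_a^+$ and $v_a^-$. Suppose that $\alpha_a^\pm:=w_a\cdot v_a^\pm>0$, and that the ratios $\kappa_a^\pm:=w_3\cdot v_a^\pm/\alpha_a^\pm$ satisfy $\kappa_a^+\neq\kappa_a^-$ for $a=1,2$. Then \eqref{eq:crit} holds for some nonzero vectors and some $\Lambda>0$.
\end{lemma}

\begin{proof}
Let $e_1,e_2$ be an orthonormal basis of $\R^2$, and write $a'=3-a$. For real parameters $q_1,q_2$, define $p_a^\pm$ by
\[
\alpha_a^\pm p_a^\pm=\tfrac12e_a+(1\pm q_a)e_{a'} .
\]
For $t=(a,\pm)$ we have $\sum_rM_{tr}p_r=\tau_3-\tau_a$, where
\[
\tau_a=-\sum_\pm\alpha_a^\pm p_a^\pm=-e_a-2e_{a'},\qquad
\tau_3=\sum_{a,\pm}\kappa_a^\pm\alpha_a^\pm p_a^\pm .
\]
The coefficient of $e_{a'}$ in $\tau_3$ is an affine function of $q_a$ alone, with slope $\kappa_a^+-\kappa_a^-\ne0$. Choose $q_1,q_2$ so that $\tau_3=-2e_1-2e_2$. Then $\tau_3-\tau_a=-e_a$, and the left side of \eqref{eq:crit} equals $-1/(2\alpha_a^\pm)<0$.
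\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(2)]
Each $g_i$ has a nonzero gradient somewhere in $(0,\infty)^m$. Suppose that all nonzero gradients of all the $g_i$ were parallel to one vector $w\ge0$. Each $g_i$ would then be constant on the convex slices $\{w\cdot u=t\}$ of the open orthant. By continuity, the costs would be single-aggregate.

It follows that two distinct resources have non-parallel nonzero gradients at some points, since otherwise transitivity would make all nonzero gradients parallel. A nonzero gradient of a third resource is parallel to at most one of these two. After relabelling, we obtain points $\bar u_1,\bar u_2,\bar u_3\in(0,\infty)^m$ with nonzero gradients $w_i=\nabla g_i(\bar u_i)$, such that $w_3$ is parallel to neither $w_1$ nor $w_2$. For $i>3$ choose $\bar u_i\in(0,\infty)^m$ arbitrarily.

For $a=1,2$, the function $\psi\mapsto w_3\cdot\psi/(w_a\cdot\psi)$ is scale-invariant and non-constant on $(0,\infty)^m$. Choose small positive vectors $\psi_a^\pm$ at which it takes different values, and take two $(3,a)$-blocks with these values of $\psi$. Add one captive block per resource so that $u_i^0=\bar u_i$. This is possible because the $\psi_a^\pm$ are small.

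The PNE of this block population is regular. The four non-captive blocks are fronts with impact vectors $\psi_a^\pm/\beta$, so Lemma~\ref{lem:hub} applies. The matrix $M$ is proportional to $1/\beta$. Keeping the vectors $p_a^\pm$ obtained for $\beta=1$, we can therefore make $\Lambda\ge9\max(1,\epsilon_0^{-2})$ by decreasing $\beta$. Proposition~\ref{prop:crit} and Lemma~\ref{lem:basic}(3) complete the proof.
\end{proof}

\section{An application: electric vehicle charging}\label{sec:ev}

Fragility does not require a block population. In the model of \cite[Section~4.3]{DPS}, a user has a location $y$ and an energy demand $e$, the pair $(y,e)$ is uniform on $(0,10)\times(0,50)$, and $\psi=(e,e^2)$. A station with two charging points of power $P_i$ has waiting cost
\[
g_i(u,v)=\frac{K\lambda^2uv}{2P_i(4P_i^2-\lambda^2u^2)}\quad\text{if }\lambda u<2P_i,
\]
and $+\infty$ otherwise. Here $\lambda$ is the arrival rate and $K$ is the value of time.

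We place stations $1,2,3$ at $y=0,10,5$, with a common energy price $r\ge0$ and
\[
c_1=re+3y,\qquad c_2=re+8(10-y),\qquad c_3=re+2|y-5| .
\]
Minimizing $c_i$ alone gives the strips $\{y<2\}$, $\{y>9\}$ and $\{2<y<9\}$, of widths $L_1=2$, $L_2=1$ and $L_3=7$. Their aggregates are $\frac{L_i}{10}(25,\frac{2500}3)$. In terms of the utilization $\varrho_i=\lambda u/(2P_i)$, the waiting time at station $i$ is
\[
\frac{40}{3\lambda L_i}\,\frac{\varrho_i^3}{1-\varrho_i^2}.
\]
Fix $\lambda>0$ and $W>0$, and choose the powers $P_i$ so that all three waiting times equal $W$. The strips then form the PNE for every $K>0$, and the $\varrho_i$ are distinct.

To meet Assumption~\ref{ass}, replace $g_i(u,v)$ by $\min\{g_i(u,\max(v,u^2)),\bar g\}$, with any $\bar g>KW$. Attainable aggregates satisfy $v\ge u^2$, so this only caps the waiting cost.

\begin{proposition}
For all sufficiently large $K$, the PNE of this charging game is fragile under a three-state kernel with $|\ell-1|=O(K^{-1/2})$.
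\end{proposition}

\begin{proof}
The differences $c_i-c_j$ are piecewise affine in $y$ with nonzero slopes. Hence there are no ties and the PNE is regular. Logarithmic differentiation gives
\[
w_i=\frac{2KW}{5L_i}\Big(\frac{1+\varrho_i^2}{1-\varrho_i^2},\ \frac3{100}\Big),
\]
and these vectors are pairwise non-parallel.

Split each of the bands $|y-2|<1/2$ and $|y-9|<1/2$ at $e=25$. This gives two $(3,1)$-fronts and two $(3,2)$-fronts. The impact vectors are positive multiples of $(1,50/3)$ for $e<25$ and of $(1,350/9)$ for $e>25$, so they are linearly independent. Equality $\kappa_a^+=\kappa_a^-$ would thus force $w_3$ to be parallel to $w_a$, and Lemma~\ref{lem:hub} applies.

The matrix $M$ is proportional to $K$, so \eqref{eq:crit} holds with $\Lambda$ proportional to $K$. We conclude by Proposition~\ref{prop:crit}.
\end{proof}

An equilibrium of the uncapped game with costs close to $T^0$ is also an equilibrium of the capped game. The uncapped game therefore has no equilibrium near the PNE either. We make no claim about the two-station parameters simulated in \cite{DPS}.

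\section{Conclusion}

With independent shocks, monotonicity can replace a potential in the zero-noise limit \cite{DPS}. With correlated shocks it cannot. For at least three resources with non-constant $C^1$ costs, the limit is valid for all populations only in the single-aggregate case. For other costs it holds when the gain is small, and the critical gain is $1/2$ in general and $4$ for affine costs with class-wise kernels.

Our kernels are tuned to the game, and we do not claim that fragility occurs for a generic kernel. Three questions remain open. The critical gain for affine costs and arbitrary kernels is only located in $[1/2,4]$. The examples approaching $1/2$ use a growing number of aggregates, so the threshold for fixed $m\ge2$ may be larger. Finally, we have not classified the nonlinear costs that are always robust with two resources.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app}

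The set $\mathcal F$ of strategies is convex, and it is compact and metrizable in the weak topology of $L^2(\nu\otimes\mu;\R^N)$. Since $\psi$ and $\ell$ are bounded, the map $f\mapsto T$ is weakly continuous. Hence
\[
\mathcal C(f,\sigma)=\big(c_i+\E[\ell T_i]-\sigma\eps_i\big)_{i\in I}
\]
is continuous from $\mathcal F\times\R_+$ into $L^2$ with its norm topology. A strategy $f$ is an equilibrium exactly when it minimizes $f'\mapsto\langle\mathcal C(f,\sigma),f'\rangle$ over $\mathcal F$. The set of minimizers is nonempty and convex, and it has a closed graph in $(f,\sigma)$.

By the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself, with nonempty convex values and closed graph, has a fixed point. This proves (1).

If $\|\delta\|$ and $\sigma$ tend to zero, then \eqref{eq:switch} and dominated convergence give $a_i(\cdot,\omega)\to\ind_{A_i}$ in $L^1(\mu)$. The converse follows from the continuity of $g_i$. This proves (2).

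The strategy $f_i=\ind_{A_i}$ produces $T=T^0$ in every state, so it is an $(\ell,0)$-equilibrium. By the closed graph property, any weak limit point of equilibria as $\sigma\downarrow0$ is also an $(\ell,0)$-equilibrium. Under fragility its costs differ from $T^0$, which proves (3). \qed

\end{document}
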